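# A Cube-Root Law for the Generalization Error of Model Compression by Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much generalization error $K$-means weight sharing can create in a pre-trained model that had almost none. Suppose that the weights have norm at most one, the loss is 1-Lipschitz, and replacing one of the $n$ training samples moves the weights by at most $\epsilon$. The generalization error of the original model is then at most $\epsilon$. We first show that rounding to a fixed grid, fitting only a scale, or running Lloyd's algorithm can raise it to a constant, however small $\epsilon$ is. We then prove that for exact $K$-means with $K\ge4$, the worst-case generalization error over models of all sizes is, up to universal constants,

$$\min\Big\{1,\ \sqrt{K/n}+\Big(K\epsilon^2\ln\big(e+\tfrac1{K\epsilon^2}\big)\Big)^{1/6}\Big\}.$$

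The upper bound uses only the optimality of the scale and offset of the codebook, and it extends to Hessian weights and diameter regularization. For linear regression, we show that $K$-means increases the generalization error by at most a factor $1+o(1)$ in a regime where fixed-grid rounding increases it by an unbounded factor.

## 1. Introduction

Large models are often stored by weight sharing: the trained weights are grouped into $K$ clusters, and each weight is replaced by its cluster center (Han et al., 2016; Choi et al., 2016). Bu et al. (2019) interpret this step as regularization. They bound the generalization error of the compressed model $\hat W$ through its mutual information with the original model $W$, and they derive from this bound a diameter-regularized, Hessian-weighted $K$-means algorithm.

Their argument shows that compression lowers a *bound* on the generalization error. With $d$ weights, the information in $\hat W$ can be of order $d\ln K$, so the bound can be vacuous once $d$ exceeds $n$. Models of that size may generalize for a different reason, namely that training is stable. Stability has no data processing inequality. A quantizer is discontinuous, and it can turn a tiny imprint of the training set into a large one.

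This raises the question studied here. *If a model generalizes because its training is stable, how badly can it overfit after weight sharing?*

### 1.1 Contributions

The answer depends on how the codebook is fitted. We first show that three common choices can destroy generalization while leaving the empirical risk unchanged (Proposition 1).

We then prove that this cannot happen when the scale and the offset of the codebook are both optimal. Such a quantizer is Hölder continuous with exponent $1/3$ at the weights to which it was fitted, with a constant independent of $d$ and $K$ (Lemma 1). This gives a dimension-free generalization bound for every stable learning algorithm and every Lipschitz loss (Theorem 1). A matching lower bound shows that, for exact $K$-means, every factor in the bound is necessary, including the logarithm (Theorem 2).

For linear regression, we compare the generalization errors of $\hat W$ and $W$ directly, with leading constant one (Theorem 3). Finally, our results suggest a two-parameter refit that gives any scalar quantizer the guarantee of Theorem 1.

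### 1.2 Related Works

Bounds for compressed models based on mutual information (Xu & Raginsky, 2017; Bu et al., 2019) or code length (Zhou et al., 2019; Lotfi et al., 2022) need the model to carry fewer than about $n$ bits. Our bound allows arbitrarily many.

Recent works analyze stability when quantization takes place during training (Shin & Park, 2026; Ying, 2026), and the generalization of the OPTQ quantization algorithm (George & Saab, 2026). Egashira et al. (2024) show experimentally that rounding can activate behavior that is hidden in a full-precision model. We know of no earlier dimension-free guarantee for deterministic weight sharing applied to an arbitrary stable learner.

Stability bounds go back to Bousquet & Elisseeff (2002); see Liu et al. (2017) for stability of the weights themselves. The optimal tail bounds under uniform stability are now known (Nguyen-Cung & Nguyen, 2026; Dewasurendra, 2026), and Foster et al. (2019) treat selection from a stable set of hypotheses. These results do not apply directly here. Near a tie between clusterings, neither the $K$-means output nor the set of optimal outputs is stable. Our upper bound does borrow the dyadic conditioning of Bousquet et al. (2020). Our lower bound uses an isolated extreme feature, as does that of Dewasurendra (2026).

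In quantization theory, the cell boundaries of an optimal quantizer carry no mass (Graf & Luschgy, 2000, Theorem 4.2), and the density on them enters the Hessian of the distortion (Pollard, 1982). Levrard (2015) and Le Gouic & Paris (2018) *assume* margin conditions to obtain fast rates and stability. Lemma 1 rests on a weaker margin inequality that holds automatically.

In Gaussian regression, the generalization error is proportional to the degrees of freedom. These can exceed $d$ for nonconvex fits (Janson et al., 2015), and Hofmeyr (2018) approximates them for $K$-means.

## 2. Preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\|x\|_h^2=\sum_jh_jx_j^2$, $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 Generalization Error and Stability

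Let $S=(Z_1,\dots,Z_n)$ be i.i.d. with law $\mu$, and let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R^+$ be an integrable loss. Put $L_\mu(w)=\mathbb E\,\ell(w,Z)$ and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. For a model $V$ that depends on $S$, define

$$\mathrm{gen}(V)\triangleq\mathbb E[L_\mu(V)-L_S(V)].$$

The pre-trained model is $W=f(S,\omega)$, where $\omega$ is an independent random seed. Let $S^{(i)}$ be $S$ with $Z_i$ replaced by an independent copy.

**Definition 1.** A learning problem $(\mu,\ell,f)$ is *$\epsilon$-stable* if $\ell(\cdot,z)$ is 1-Lipschitz for all $z$, $\|W\|\le1$, and

$$\mathbb E\|f(S,\omega)-f(S^{(i)},\omega)\|^2\le\epsilon^2\quad\text{for all } i\in[n].$$

The standard replace-one argument gives $|\mathrm{gen}(W)|\le\epsilon$. The examples in Proposition 1 and Theorem 2 are deterministic, and they satisfy the stability bound for every pair of datasets differing in one sample.

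### 2.2 Review of Weight Sharing

A *codebook* is a nonempty set $A\subset\mathbb R$ with at most $K$ elements. Let $q_A(x)$ be the element of $A$ nearest to $x$, taking the smaller one in a tie. We apply $q_A$ to vectors coordinatewise.

Given importance weights $h\in[1,\kappa]^d$ and $\beta\ge0$, the objective of Bu et al. (2019) is

$$F_w(A)\triangleq\|w-q_A(w)\|_h^2+\beta\,\mathrm{Diam}(A)^2.$$

In their algorithm $h$ is the diagonal of the Hessian. After rescaling, $\kappa$ bounds the ratio of its largest entry to its smallest. *Exact $K$-means* minimizes $F_w$ with $\kappa=1$ and $\beta=0$.

**Definition 2.** A codebook $A$ is *affine-optimal* for $w$ if $F_w(A)\le F_w(tA+b)$ for all $t\ge0$ and $b\in\mathbb R$.

Every global minimizer of $F_w$ is affine-optimal. So is a uniform grid whose step and offset minimize $F_w$.

## 3. Compression Can Destroy Generalization

In this section we show that stability alone gives no protection. All proofs are in the appendices.

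**Proposition 1.** *Consider any of the following compressors with $K=2$:*

1. *rounding to the fixed grid $\{\pm d^{-1/2}\}$, or to $\{\min_jW_j,\max_jW_j\}$;*
2. *rounding to the symmetric codebook $\{\pm a\}$ with least squared error;*
3. *Lloyd's algorithm started from $\{\min_jW_j,\max_jW_j\}$.*

*For every $n$ and $\epsilon>0$, there is an $\epsilon$-stable problem with a convex loss and $d=96n$ such that, for every $S$,*

$$L_S(W)=L_\mu(W)=L_S(\hat W)=0,\qquad L_\mu(\hat W)\ge1/16.$$

The example places half of the weights next to the rounding threshold and stores the training set in their signs. A codebook with an optimal offset would not leave its threshold there. The next section makes this observation quantitative.

## 4. Generalization Error of Weight Sharing

### 4.1 Continuity of Affine-Optimal Quantizers

**Lemma 1.** *Let $\|w\|\le1$, and let $A$ be affine-optimal for $w$. Then $\|q_A(w)\|\le\sqrt\kappa$, and for every $w'$ with $\|w'\|\le1$,*

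$$\|q_A(w')-q_A(w)\|\le13\,\big(\kappa\|w'-w\|\big)^{1/3}.$$

To see where the exponent comes from, take two codewords near $\pm d^{-1/2}$ and $\kappa=1$. Optimality allows only a fraction $O(\alpha)$ of the weights within distance $\alpha d^{-1/2}$ of the threshold. Pushing them across takes a perturbation of norm about $\alpha^{3/2}$, and it changes the output by about $\alpha^{1/2}$.

### 4.2 Upper Bound

Lemma 1 keeps the codebook fixed, whereas the fitted codebook may jump when one sample changes. The following theorem accounts for both effects.

**Theorem 1.** *Consider an $\epsilon$-stable problem. Let $\hat W=q_A(W)$, where $|A|\le K$ and $A$ is affine-optimal for $W$. The codebook $A$, the weights $h\in[1,\kappa]^d$ and the penalty $\beta$ may depend on the data in any measurable way. Then*

$$|\mathrm{gen}(\hat W)|\le C\sqrt{\frac{\kappa K}{n}}+C\Big(\kappa^2K\epsilon^2\ln\Big(e+\frac{\kappa}{K\epsilon^2}\Big)\Big)^{1/6}.\tag{1}$$

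Consequently, the increase in expected population risk is at most the distortion $\mathbb E[L_S(\hat W)-L_S(W)]$, plus $\epsilon$, plus the right side of (1).

For example, let the loss be convex, and let $W$ minimize $L_S(w)+\frac\lambda2\|w\|^2$ on the unit ball. Strong convexity gives $\epsilon=2/(\lambda n)$. With $\lambda=n^{-1/2}$ and $K\le n$, exact $K$-means has generalization error $O((K\ln n/n)^{1/6})$ in every dimension.

### 4.3 Matching Lower Bound

Define $\psi(x)\triangleq\big(x\ln(e+1/x)\big)^{1/6}$.

**Theorem 2.** *Let $n\ge1$, $K\ge4$, $\kappa\ge1$, $\epsilon>0$ and $\beta=0$. There are a dimension $d$, fixed weights $h\in\{1,\kappa\}^d$, and an $\epsilon$-stable problem with loss in $[0,1]$ such that all minimizers of $F_W$ give the same model $\hat W$, and*

$$\mathrm{gen}(\hat W)\ge c\min\Big\{1,\ \sqrt{K/n}+\psi(\kappa^2K\epsilon^2)\Big\}.$$

For $\kappa=1$, comparison with the zero model also gives $|\mathrm{gen}(\hat W)|\le2\,\mathbb E\|\hat W\|\le2$. Together with Theorems 1 and 2, this answers our question.

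**Corollary 1.** *For $K\ge4$, the supremum of $\mathrm{gen}(\hat W)$ for exact $K$-means, over all dimensions and all $\epsilon$-stable problems, is within universal constant factors of*

$$\min\big\{1,\ \sqrt{K/n}+\psi(K\epsilon^2)\big\}.$$

*In particular, it tends to zero if and only if $K/n\to0$ and $K\epsilon^2\to0$.*

**Remark 1.** Theorem 2 uses a nonconvex loss and a very large dimension, and its weights $h$ are prescribed rather than computed from a Hessian. For $\kappa>1$, it shows that the power $\kappa^{1/3}$ in the second term of (1) is necessary. We do not claim that the factor $\sqrt\kappa$ in the first term is.

## 5. Example: Linear Regression

In this section we show that Gaussian estimation noise removes the cube-root loss.

Let $Y=X^\top w^*+\xi$, where $X\in\mathbb R^{d\times n}$ is a fixed design of rank $d$ and $\xi\sim\mathcal N(0,\sigma^2I_n)$. The empirical risk is $\frac1n\|Y-X^\top w\|^2$. The population risk is its expectation under fresh responses at the same inputs. The least squares solution $W=(XX^\top)^{-1}XY$ has $\mathrm{gen}(W)=2\sigma^2d/n$.

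**Theorem 3.** *Let $\kappa=1$, $\beta\ge0$ and $K\ge1$. Let $\hat W=q_A(W)$, where $A=A(W)$ minimizes $F_W$. For every $X$ and $w^*$,*

$$\mathrm{gen}(\hat W)\le\big(1+31\max\{b^{2/3},b\}\big)\,\mathrm{gen}(W),\qquad b^2\triangleq\frac{\|XX^\top\|\;\mathbb E\|W\|_\infty^2}{\sigma^2d}.$$

Suppose that $\sigma=1$, the eigenvalues of $XX^\top$ are of order $n$, and $\|w^*\|_\infty=O(d^{-1/2})$. Then $b^2=O(n/d^2+\ln(2d)/d)$. If $d\to\infty$ and $n=o(d^2)$, the factor in Theorem 3 tends to one, uniformly in $K$ and $\beta$.

**Remark 2.** A fixed grid fails in the same regime. Take $\sigma=1$ and $XX^\top=nI_d$. Let half of the entries of $w^*$ be zero and the others be $\pm d^{-1/2}$, and round to $\{\pm d^{-1/2}\}$. In formula (6) of Appendix E, each zero entry contributes $\sqrt{2/(\pi d)}$ to the numerator, and the other entries contribute nonnegative amounts. Hence $\mathrm{gen}(\hat W)/\mathrm{gen}(W)\ge\sqrt{n/(2\pi d)}$, which is unbounded when $d\ll n\ll d^2$.

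## 6. Quantization Algorithm with an Affine Refit

Theorem 1 does not require a globally optimal clustering. It applies to the following procedure.

1. Obtain a codebook $A_0$ by any method, such as a fixed number format, Lloyd's algorithm, or the iteration of Bu et al. (2019).
2. Find $(t,b)\in[0,\infty)\times\mathbb R$ that globally minimizes $F_W(tA_0+b)$, with the weights reassigned to their nearest codewords.
3. Output $q_{tA_0+b}(W)$.

The minimum in step 2 exists. For large $t$, the quantizer either has a large error or uses a single codeword, and in the latter case it does no better than $t=0$. The search can therefore be restricted to a compact set, on which the objective is continuous.

The refit never increases $F_W$. Its result is affine-optimal because affine maps compose. By Proposition 1, neither fitting the scale alone nor reaching a fixed point of Lloyd's algorithm can replace this step.

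## 7. Conclusion

Weight sharing can make a stable model overfit, and the extent depends on how the codebook is fitted. Without an optimal offset, the generalization error can become constant. With an optimal scale and offset, it obeys a dimension-free cube-root law, which is sharp for exact $K$-means. We leave open the sharp rate for convex losses and the extension to vector codebooks.

## A. Proof of Proposition 1

The loss is adapted from Feldman (2016). Let $\mu$ be uniform on $[2n]$, and put $M=24n$ and $d=4M$.

Choose vectors $v_I\in\{\pm1\}^M$, one for each $I\subseteq[2n]$, such that $\langle v_I,v_{I'}\rangle\le M/2$ whenever $I\ne I'$. A random choice succeeds with positive probability, since each of fewer than $16^n$ pairs fails with probability at most $e^{-M/8}=e^{-3n}$. Define

$$e=d^{-1/2}(\mathbf 1,-\mathbf 1,0,0),\qquad e_I=d^{-1/2}(0,0,v_I,-v_I).$$

Then $\|e\|^2=\|e_I\|^2=1/2$, $\langle e,e_I\rangle=0$, and $\langle e_I,e_{I'}\rangle\le1/4$ for $I\ne I'$.

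Let $I(S)$ be the set of observed values, and let $W=e+\gamma e_{I(S)}$ with $\gamma=\min\{\epsilon/2,1/4\}$. We have $\|W\|\le1$, and any two values of $W$ are within distance $\epsilon$.

Each listed compressor returns $\hat W=b(e+e_{I(S)})$. Here $b=1$ in the first case, and $b=(1+\gamma)/2$ in the other two. Use the convex, 1-Lipschitz loss

$$\ell(w,z)=\max_{I\not\ni z}\big(\langle w,e_I\rangle-b/4\big)^+.$$

Since $\gamma/2\le b/4$, we have $\ell(W,z)=0$ for all $z$. Moreover, $\ell(\hat W,z)=\frac b4\mathbf 1\{z\notin I(S)\}$. Thus $L_S(\hat W)=0$ and $L_\mu(\hat W)\ge b/8\ge1/16$. ∎

## B. Proof of Lemma 1

**The norm bound.** Put $\hat w=q_A(w)$ and $N=\|\hat w\|_h^2+\beta\,\mathrm{Diam}(A)^2$. For $t\ge0$,

$$\|w-t\hat w\|_h^2+\beta t^2\mathrm{Diam}(A)^2\ge F_w(tA)\ge F_w(A),$$

with equality at $t=1$. The derivative of the left side therefore vanishes at $t=1$, which gives $N=\sum_jh_jw_j\hat w_j\le\sqrt{\kappa N}$. Hence $\|\hat w\|^2\le N\le\kappa$.

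**A margin inequality.** Let $a_0=\min_{a\in A}|a|$. For $0<s\le1/2$, consider the four affine maps

$$\phi(a)=a\pm sa\pm sa_0.$$

Fix a coordinate $j$. Write $x=w_j$, $x'=w_j'$, $a=q_A(x)$, $b=q_A(x')$, $\eta_j=|b-a|$ and $\delta_j=|x'-x|$. Assigning $x$ to $\phi(a)$ in all four codebooks $\phi(A)$ costs

$$\sum_\phi(x-\phi(a))^2=4(x-a)^2+4s^2(a^2+a_0^2)\le4(x-a)^2+8s^2a^2.\tag{2}$$

Suppose that $s\eta_j>2\delta_j$. We show that one of these four assignments can be improved.

First, $\eta_j\le|a+b|+2a_0$. This is clear if $ab\ge0$. If $ab<0$, then $\eta_j=|a+b|+2\min\{|a|,|b|\}$. If this minimum exceeded $a_0$, some codeword $a'$ would lie strictly between $a$ and $b$. Then both midpoints $(a+a')/2$ and $(a'+b)/2$ would lie between $x$ and $x'$. This would give $\delta_j\ge\eta_j/2$, a contradiction.

Next, let $\iota=\mathrm{sgn}(b-a)$, and choose the two signs in $\phi$ so that

$$\phi(a)+\phi(b)=a+b-\iota s\,(|a+b|+2a_0).$$

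The point $x'$ is at least as close to $b$ as to $a$, so $\iota(2x-a-b)\ge-2\delta_j$. Therefore

$$(x-\phi(a))^2-(x-\phi(b))^2=(\phi(b)-\phi(a))\big(2x-\phi(a)-\phi(b)\big)\ge\tfrac12\eta_j(s\eta_j-2\delta_j).$$

Subtract this saving from (2), multiply by $h_j\ge1$, and sum over $j$. The four diameter penalties add up to $4(1+s^2)\beta\,\mathrm{Diam}(A)^2$. Affine optimality now gives

$$4F_w(A)\le\sum_\phi F_w(\phi(A))\le4F_w(A)+8s^2N-\frac12\sum_j\eta_j(s\eta_j-2\delta_j)^+.$$

By Cauchy–Schwarz,

$$s\|\eta\|^2-2\|\eta\|\|\delta\|\le16\kappa s^2,\qquad0<s\le1/2.\tag{3}$$

**Choice of $s$.** We may assume $\delta\ne0$. If $\|\eta\|\ge8\|\delta\|$, take $s=4\|\delta\|/\|\eta\|$ in (3) to obtain $\|\eta\|^3\le128\kappa\|\delta\|$. Otherwise $\|\eta\|<8\|\delta\|\le13\|\delta\|^{1/3}$, because $\|\delta\|\le2$. ∎

## C. Proof of Theorem 1

Put $R=18\sqrt\kappa$. For $\|x\|\le1$, define

$$\mathcal Q(x)=\{q_B(x):\ |B|\le K,\ \|q_B(x)\|\le R\}.$$

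This set contains $0$. By Lemma 1, it also contains $q_A(x)$ for the fitted codebook $A$.

**Lemma 2.** *For every $r>0$, the set $\mathcal Q(x)$ has an $r$-net whose cardinality has logarithm at most $CK\ln(e+R/r)$.*

*Proof.* We use Theorem 2.6.7 of van der Vaart & Wellner (1996). It states that if the subgraphs of a function class with envelope $H$ shatter no set of $m$ points, then for every probability measure $Q$ and $0<t<1$, its $L_2(Q)$ covering number at radius $t\|H\|_{L_2(Q)}$ is at most $Cm(16e)^mt^{-2(m-1)}$.

Regard vectors as functions on $[d]$, with $Q$ uniform. If $q_B(x)\in\mathcal Q(x)$, then $B$ contains an element of absolute value at most $R/\sqrt d$. Hence $|q_B(x_j)|\le2|x_j|+R/\sqrt d$. This envelope has Euclidean norm at most $3R$.

Order the coordinates so that $x$ is nondecreasing. Each $v\in\mathcal Q(x)$ then changes value at most $K-1$ times. Given $2K$ points of $[d]\times\mathbb R$, sort them by first coordinate and pair consecutive points. In each pair, require the higher point to belong to the subgraph $\{(j,y):y<v_j\}$ and the other not to, breaking ties arbitrarily. This forces a change of value within each of the $K$ pairs, which is impossible. The cited theorem thus applies with $m=2K$. ∎

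For $T\subseteq[n]$, let $\mathcal F_T$ be generated by $\omega$ and $(Z_i)_{i\notin T}$, and put

$$\Xi_T(v)=\sum_{i\in T}\big(L_\mu(v)-\ell(v,Z_i)\big).$$

**Lemma 3.** *Let $x,x'$ be $\mathcal F_T$-measurable points of the unit ball. Let $V,V'$ be arbitrary random elements of $\mathcal Q=\mathcal Q(x)\cup\mathcal Q(x')$ with $\mathbb E\|V-V'\|^2\le r^2$. Then*

$$\mathbb E|\Xi_T(V)-\Xi_T(V')|\le Cr\sqrt{|T|K\ln(e+R/r)}.$$

*Proof.* Condition on $\mathcal F_T$, which fixes $\mathcal Q$. By Hoeffding's lemma, $\Xi_T(v)-\Xi_T(v')$ is centered and sub-Gaussian with parameter $\sqrt{|T|}\,\|v-v'\|$.

Let $\Omega$ be the supremum of $|\Xi_T(v)-\Xi_T(v')|$ over pairs in $\mathcal Q$ at distance at most $r$. Dudley's entropy bound (van der Vaart & Wellner, 1996, Corollary 2.2.8) and Lemma 2 give

$$\mathbb E[\Omega\mid\mathcal F_T]\le C\int_0^r\sqrt{|T|K\ln(e+R/t)}\,dt\le Cr\sqrt{|T|K\ln(e+R/r)}.$$

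Take an $r$-net of $\mathcal Q$ from Lemma 2. Let $M$ be the maximum of $|\Xi_T(v)-\Xi_T(v')|/\|v-v'\|$ over distinct net points, with $M=0$ if there is only one. The sub-Gaussian maximal inequality gives $\mathbb E[M^2\mid\mathcal F_T]\le C|T|K\ln(e+R/r)$. Finally,

$$|\Xi_T(V)-\Xi_T(V')|\le2\Omega+M(\|V-V'\|+2r).$$

Take expectations and apply Cauchy–Schwarz. ∎

We now prove the theorem. Define

$$\Lambda=\ln\Big(e+\frac\kappa{K\epsilon^2}\Big),\qquad m_*=K\Lambda,\qquad\rho(m)=(\kappa^2\epsilon^2m)^{1/6}.$$

Let $W_T=\mathbb E[W\mid\mathcal F_T]$ and $V_T=q_A(W_T)$, where $A$ is always the codebook fitted to $W$ itself. The Efron–Stein inequality gives $\mathbb E\|W-W_T\|^2\le|T|\epsilon^2$. Lemma 1 and Jensen's inequality then yield

$$\big(\mathbb E\|V_T-\hat W\|^2\big)^{1/2}\le13\rho(|T|).\tag{4}$$

Put $n_l=n2^{-l}$, and let $J\ge0$ be the least integer with $n_J<2m_*$. Then $n_l\ge m_*\ge1$ for $1\le l\le J$. Repeated halving gives nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of $[n]$, where $\mathcal P_l$ has $2^l$ blocks of size at most $\lceil n_l\rceil\le2n_l$. Writing $T^+$ for the parent of $T$, we have

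$$\Xi_{[n]}(\hat W)=\Xi_{[n]}(V_{[n]})+\sum_{l=1}^J\sum_{T\in\mathcal P_l}\big[\Xi_T(V_T)-\Xi_T(V_{T^+})\big]+\sum_{T\in\mathcal P_J}\big[\Xi_T(\hat W)-\Xi_T(V_T)\big].$$

The left side has expectation $n\,\mathrm{gen}(\hat W)$. We bound the absolute expectations of the three terms on the right.

*First term.* Since $\mathbb E\,\Xi_{[n]}(0)=0$, Lemma 3 with $V'=0$ and $r=R$ gives the bound $C\sqrt{\kappa nK}$.

*Second term.* Both $W_T$ and $W_{T^+}$ are $\mathcal F_T$-measurable. By (4), Lemma 3 applies with $r=32\rho(n_l)$. Since $n_l\ge K$, we have $R/r\le(\kappa/(K\epsilon^2))^{1/6}$, and hence $\ln(e+R/r)\le2\Lambda$. Level $l$ therefore contributes at most

$$C2^l\rho(n_l)\sqrt{n_lm_*}=Cn\rho(m_*)\,(m_*/n_l)^{1/3}.$$

These bounds form a geometric series with sum at most $Cn\rho(m_*)$.

*Third term.* The function $\Xi_T$ is $2|T|$-Lipschitz, and $|T|\le4m_*$ for $T\in\mathcal P_J$. By (4), this term contributes at most $26n\rho(4m_*)$.

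Dividing by $n$ proves (1). ∎

## D. Proof of Theorem 2

We build weights that have many optimal clusterings and many entries near a threshold. The choice of clustering carries a short message $u$, and the entries near the thresholds carry a long message $v$.

Put $g=\lfloor K/4\rfloor\ge K/7$ and $c_0=1/3240$. For sign vectors, let $\Delta(v,v')$ be the fraction of coordinates in which they differ.

### D.1 Construction of the Weights

**Lemma 4.** *Let $a\in(0,e^{-8}]$ be rational. There is a finite set $\mathcal U$ with $|\mathcal U|\ge a^{-g/2}$ such that the following holds for every $M\ge1$. There are $d$, $h\in\{1,\kappa\}^d$, and vectors $w(v)$ and $\hat w(u,v)$ in the unit ball, indexed by $u\in\mathcal U$ and $v\in\{\pm1\}^M$, that satisfy:*

1. *$\hat w(u,v)$ minimizes $\|w(v)-y\|_h$ over vectors $y$ with at most $K$ distinct entries;*
2. *$\|w(v)-w(v')\|^2\le4c_0a^3\kappa^{-2}\Delta(v,v')$;*
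3. *$\|\hat w(u,v)-\hat w(u',v')\|^2\ge c_0a\max\{\mathbf 1\{u\ne u'\},\Delta(v,v')\}$.*

*Proof.* Let $\mathcal U$ be a maximal set of rational points in $[0.4,0.6]^g$ with pairwise $\ell_1$ distances at least $ga$. The closed $\ell_1$ balls of radius $ga$ around these points cover the cube, and each has volume $(2ga)^g/g!\le(2ea)^g$. Thus $|\mathcal U|\ge(28a)^{-g}\ge a^{-g/2}$.

Choose $m$ divisible by 10 such that $m\mathcal U\subset\mathbb Z^g$ and $am$ is a multiple of $2M$. We use three kinds of blocks. Each has at most $2m$ entries, all in $[-2,2]$, and total importance weight at least $\kappa m$. Let $D_k$ denote the optimal weighted $k$-means cost of a block, divided by $\kappa m$.

*Selector blocks.* Let $P(y)=\sqrt{y(1-y)}$ on $[0.4,0.6]$, and extend $P$ linearly to $P(0)=P(1)=0$. This function is concave. The block has entries

$$x_j=m\big[P((j-1)/m)-P(j/m)\big],\qquad j\in[m],$$

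each with weight $\kappa$. They are nondecreasing, sum to zero, and satisfy $x_j^2\le3/2$.

Splitting after the first $ym$ entries gives centers $-P(y)/y$ and $P(y)/(1-y)$. It lowers the normalized cost from $D_1$ by

$$\frac{P(y)^2}{y(1-y)}\le1,$$

with equality for $y\in[0.4,0.6]$. All splits in this range are therefore optimal. Since $D_1-D_2=1$ and $D_1\le3/2$, we get $D_1\ge1$ and $D_2\le1/2$. The two centers have opposite signs and magnitudes at least $1/2$. So the reconstructions for $y$ and $y'$ differ by at least 1 in $m|y-y'|$ entries.

*Amplifier blocks.* Put $\alpha=a/(\kappa+a)$. Take $m/2$ entries equal to $1$ and $m/2$ equal to $-1$, each with weight $\kappa$. Add $am$ entries of weight 1, formed from copies of $(\alpha v,-\alpha v)$.

The weighted empirical law has mass $(1-\alpha)/2$ at each of $\pm1$, and mass $\alpha/2$ at each of $\pm\alpha$. Splitting at zero gives centers $\pm(1-\alpha+\alpha^2)$ and removes variance

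$$(1-\alpha+\alpha^2)^2=\frac{(1+\alpha^3)^2}{(1+\alpha)^2}.$$

Each of the other two splits removes only $(1-\alpha^2)/(1+\alpha)^2$. Thus splitting at zero is optimal. Again $D_1\ge1$, and the codebook $\{\pm1\}$ shows that $D_2\le a\le1/2$.

Changing $v$ to $v'$ changes $am\Delta(v,v')$ entries. Each changes by $2\alpha\le2a/\kappa$ before quantization, and by at least 1 afterwards.

*Constant blocks.* These consist of $m$ zeros of weight $\kappa$, reconstructed exactly by one center.

*Assembly.* Take $g$ selectors, $g$ amplifiers and $K-4g$ constant blocks, so at most $5g$ blocks in all. Put $\lambda^2=c_0/(gm)$. Apply $x\mapsto\lambda4^{-i}(16+x)$ to block $i$, repeat it $16^i$ times, and concatenate the results. This defines $w(v)$ and $h$.

Define $\hat w(u,v)$ in the same way from the optimal block reconstructions, splitting the $k$-th selector at $u_k$. Both vectors have squared norm at most $5g\cdot2m\cdot18^2\lambda^2=1$. Squared distances between assembled vectors equal $\lambda^2$ times the sum of the squared distances between their blocks. This proves properties 2 and 3.

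For property 1, consider any codebook with at most $K$ elements. Let $k_i$ of them lie in $\lambda4^{-i}[8,24]$. These intervals are disjoint, so $\sum_ik_i\le K$.

In the original coordinates of block $i$, its interval is $[-8,8]$. If no codeword lies in $[-4,4]$, the normalized cost of the block is at least 4. Otherwise every entry is within 6 of a codeword, so no codeword outside $[-8,8]$ is used, and the cost is at least $D_{k_i}$.

Let $k_i^*=1$ for constant blocks and $k_i^*=2$ for the others. By the bounds on $D_1$ and $D_2$, in all cases the normalized cost of block $i$ is at least

$$D_{k_i^*}+(k_i^*-k_i)/2.$$

The total cost is $\kappa m\lambda^2$ times the sum of the normalized costs, and $\sum_ik_i^*=K$. Summing over $i$ shows that no codebook does better than $\hat w(u,v)$. ∎

### D.2 Construction of the Algorithm and the Loss

Given maps $u(S)$ and $v(S)$, put $t=\min\{1,\epsilon/5\}$ and

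$$W=(1-t)\,w(v(S))+t\,\hat w(u(S),v(S)).$$

Abbreviate the two vectors on the right by $w$ and $\hat w$. For every $y$ with at most $K$ distinct entries, property 1 gives

$$\|W-y\|_h^2-\|W-\hat w\|_h^2=(1-t)\big(\|w-y\|_h^2-\|w-\hat w\|_h^2\big)+t\|\hat w-y\|_h^2\ge t\|\hat w-y\|_h^2.$$

Hence the compressed model is unique and equals $\hat w$. Also $\|W\|\le1$. The algorithm is $\epsilon$-stable provided that $w(v(S))$ moves by at most $0.6\epsilon$ when one sample changes.

Put $r=\sqrt{c_0a}/2$. Suppose that finitely many sets $E_j\subset\mathbb R^d$ are at mutual distance at least $r$, and let $\chi_j:\mathcal Z\to\{0,1\}$. Define

$$\ell(w,z)=\max_j\chi_j(z)\big(r-\mathrm{dist}(w,E_j)\big)^+.\tag{5}$$

This loss is 1-Lipschitz with values in $[0,1]$. It equals $r\chi_j(z)$ on $E_j$, and it vanishes at points whose distance from every $E_j$ is at least $r$.

We give one problem for each term of the lower bound. The theorem follows by taking the one with the larger error.

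### D.3 The Term $\sqrt{K/n}$

Take $a=1/3000$, keep $v$ constant, and let $k=\min\{g,n\}$. Identify $\{\pm1\}^k$ with a subset of $\mathcal U$, and let $\mu$ be uniform on $[k]\times\{\pm1\}$.

Let $N_i$ be the sum of the second coordinates of the samples whose first coordinate is $i$. Set $u(S)_i=\mathrm{sgn}(N_i)$, with $\mathrm{sgn}(0)=1$. Use (5) with $E_u=\{\hat w(u,v)\}$ and $\chi_u(i,y)=\mathbf 1\{u_i\ne y\}$.

We have $\mathbb EN_i^2=n/k\ge1$ and $\mathbb EN_i^4\le4(n/k)^2$. Hölder's inequality gives $\mathbb E|N_i|\ge\frac12\sqrt{n/k}$. Therefore

$$\mathrm{gen}(\hat W)=\frac r{2n}\sum_{i=1}^k\mathbb E|N_i|\ge\frac r4\sqrt{\frac kn}\ge c\min\{1,\sqrt{K/n}\}.$$

### D.4 The Term $\psi(\kappa^2K\epsilon^2)$

**Parameters.** Put $x=\kappa^2K\epsilon^2$. Decreasing $\epsilon$ only strengthens stability, and the claimed bound is capped at a constant. We may therefore assume that $x$ is below a small universal constant, so that

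$$a_*\triangleq(x\ln(1/x))^{1/3}\le\min\{x^{1/4},e^{-8}\}.$$

Choose a rational $a\in[a_*/2,a_*]$, and let $p=\lfloor\frac g8\ln(1/a)\rfloor\ge1$. Then

$$p\ge\frac{K\ln(1/x)}{448},\qquad|\mathcal U|-1\ge e^{4p}-1\ge8\cdot4^p.$$

**The data.** Let $T\sim\mathrm{Bin}(n,1/2)$, $k_0=\lceil3n/4\rceil$, $\pi_0=\mathbb P(T\ge k_0)$ and $J=\lceil1/\pi_0\rceil$. For $k\le k_0$, we have $\mathbb P(T=k-1)\le3\,\mathbb P(T=k)$, and so $\mathbb P(T\ge k-1)\le4\,\mathbb P(T\ge k)$. Hence

$$\mathbb P(T>k_0-p)\le4^{p-1}\pi_0.$$

Let $\mu$ be uniform on $\mathcal Z=\{0,1\}^J$. The feature counts $T_j=\sum_iZ_{ij}$ are independent copies of $T$.

**The short message.** Reserve one element $u_0\in\mathcal U$. Color the $J$ features as evenly as possible with the other $N=|\mathcal U|-1$ elements. Each feature shares its color with at most $J/N$ others.

Call $S$ *good* if some feature $j$ has $T_j\ge k_0$ while every other feature of its color has count at most $k_0-p$. A union bound over ordered pairs of the same color gives

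$$\mathbb P(S\text{ is good})\ge1-(1-\pi_0)^J-\frac{J^2}N4^{p-1}\pi_0^2\ge1-\frac1e-\frac18\ge\frac12.$$

For good $S$, let $j(S)$ be the first such feature, and let $u(S)$ be its color. For all other $S$, let $u(S)=u_0$.

Suppose that good datasets $S,S'$ have the same color but $j(S)\ne j(S')$. The count of feature $j(S)$ is at least $k_0$ in $S$ and at most $k_0-p$ in $S'$. Thus $S$ and $S'$ differ in at least $p$ samples.

**The long message.** We use a random parity sketch in the manner of Kushilevitz et al. (2000). Let $f_1,\dots,f_n:\mathcal Z\to\{\pm1\}$ be independent. Each is a uniformly random function with probability $1/p$, and is identically 1 otherwise.

This probability space is finite with rational probabilities, so it can be listed as $M$ equally likely outcomes. Let $v(S)\in\{\pm1\}^M$ record $\prod_if_i(Z_i)$ for every outcome. If $S$ and $S'$ differ in $H$ samples, then

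$$\Delta(v(S),v(S'))=\tfrac12\big(1-(1-1/p)^H\big).$$

This equals $1/(2p)$ for $H=1$, and it is at least $1/4$ for $H\ge p$.

**Stability.** For $H=1$, property 2 gives

$$\|w(v(S))-w(v(S'))\|^2\le\frac{2c_0a^3}{\kappa^2p}\le896\,c_0\epsilon^2\le(0.6\epsilon)^2.$$

**Generalization error.** Let $E_j$ be the set of compressed models arising from good datasets with $j(S)=j$. Two good datasets with different selected features either have different colors or differ in at least $p$ samples. By property 3, the sets $E_j$ are at mutual distance at least $r$. Models from datasets that are not good use $u_0$, so they are at distance at least $r$ from every $E_j$.

Use (5) with $\chi_j(z)=1-z_j$. For good $S$, we have $L_\mu(\hat W)=r/2$ and $L_S(\hat W)\le r/4$. For all other $S$, both risks vanish. Therefore

$$\mathrm{gen}(\hat W)\ge r/8\ge c\,(x\ln(1/x))^{1/6}\ge c\,\psi(x).\qquad∎$$

## E. Proof of Theorem 3

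Expanding the squared loss gives $\mathrm{gen}(\hat W)=\frac2n\mathbb E\langle X\xi,\hat W\rangle$.

The covariance of $W$ is $\Gamma=\sigma^2(XX^\top)^{-1}$. With $\tau^2=\sigma^2/\|XX^\top\|$, we have $\Gamma\succeq\tau^2I_d$. We can therefore write $W=\theta+\tau G$, where $\theta\sim\mathcal N(w^*,\Gamma-\tau^2I_d)$ and $G\sim\mathcal N(0,I_d)$ are independent. Since $\mathbb E[G\mid W]=\tau\Gamma^{-1}(W-w^*)=\tau X\xi/\sigma^2$,

$$\varrho\triangleq\frac{\mathrm{gen}(\hat W)}{\mathrm{gen}(W)}=\frac{\mathbb E\langle G,\hat W\rangle}{\tau d}.\tag{6}$$

Let $D(w)=\min_AF_w(A)$. For $0<x\le1$, put $W_x=W+x\tau G$. We bound $\mathbb ED(W_x)-\mathbb ED(W)$ from both sides.

**Upper bound.** Using the codebook and assignments of $W$ for $W_x$ gives

$$\mathbb ED(W_x)-\mathbb ED(W)\le2x\tau\,\mathbb E\langle G,W-\hat W\rangle+x^2\tau^2d=\tau^2d\big(2x(1-\varrho)+x^2\big).\tag{7}$$

**Lower bound.** The vector $W_x$ has the same law as $W+sG'$, where $G'$ is an independent standard Gaussian vector and $s^2=(2x+x^2)\tau^2\le3x\tau^2$.

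Fix $w$, and put $V=w+sG'$. Let $\zeta$ be a scalar standard Gaussian. The squared error is a sum over coordinates, and translation preserves the diameter. Hence, for each fixed $A$,

$$\mathbb EF_V(A)=\mathbb EF_w(A-s\zeta)\ge D(w).\tag{8}$$

If $A=\{a_1<\dots<a_k\}$ has midpoints $t_i=(a_i+a_{i+1})/2$, then

$$(y-q_A(y))^2=(y-a_1)^2-2\sum_{i<k}(a_{i+1}-a_i)(y-t_i)^+.\tag{9}$$

Define $N(t)=\sum_j[(V_j-t)^+-\mathbb E(V_j-t)^+]$ and $N^*=\sup_t|N(t)|$. Letting $t\to-\infty$ shows that $|\sum_j(V_j-w_j)|\le N^*$.

By clipping, an optimal codebook for $V$ can be chosen inside $[-\|V\|_\infty,\|V\|_\infty]$. It then satisfies $|a_1|+\mathrm{Diam}(A)\le3\|V\|_\infty$. Combining (8) and (9), we obtain

$$D(V)\ge D(w)+\|V\|^2-\mathbb E\|V\|^2-6\|V\|_\infty N^*.\tag{10}$$

To bound $N^*$, let $V'$ be an independent copy of $V$. Put $m_j=\min\{V_j,V_j'\}$, $r_j=|V_j-V_j'|$ and $\iota_j=\mathrm{sgn}(V_j-V_j')$. Given all $(m_j,r_j)$, the signs $\iota_j$ are independent and uniform, and

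$$\sum_j\big[(V_j-t)^+-(V_j'-t)^+\big]=\int_0^1\sum_j\iota_jr_j\mathbf 1\{m_j+yr_j>t\}\,dy.$$

For each $y$, the inner sum runs through partial sums in a fixed order as $t$ varies. Jensen's inequality and Doob's $L_2$ inequality therefore give

$$\mathbb E(N^*)^2\le4\sum_j\mathbb Er_j^2=8s^2d.$$

Next, $W_x=(1+\frac x2)(\theta+\tau G)-\frac x2(\theta-\tau G)$, and both vectors in parentheses have the law of $W$. Thus

$$(\mathbb E\|W_x\|_\infty^2)^{1/2}\le2(\mathbb E\|W\|_\infty^2)^{1/2}=2b\tau\sqrt d.$$

Average (10) over $G'$ and $w=W$, and apply Cauchy–Schwarz:

$$\mathbb ED(W_x)-\mathbb ED(W)\ge-12\sqrt{24x}\,b\,\tau^2d\ge-60\,b\sqrt x\,\tau^2d.$$

Together with (7), this gives $\varrho\le1+x/2+30b/\sqrt x$. Taking $x=\min\{1,b^{2/3}\}$ completes the proof. ∎
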